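# Immunity Has a Price: The Four Optimal Control Scorecards of Regular Ranked Voting Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A voting system may be protected from an election's chair by immunity (control is impossible) or by resistance (control is NP-hard). Hemaspaandra, Hemaspaandra, and Rothe found that none of plurality, Condorcet, and approval voting is best protected overall. We determine how far their table of results can be improved by changing the voting system. We use the 22 standard control types in the unique-winner model, rank immunity above resistance, and assume P ≠ NP.

Call a ranked system *regular* if it is anonymous, neutral, unanimous, monotone for unique winners, polynomial-time computable, and equal to majority rule on at most two candidates. We prove that regular systems have exactly four maximal scorecards. The reason is that certain immunities to destructive control force polynomial-time algorithms for other attacks. Four explicit, though artificial, systems show that there is no further obstruction.

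In particular, a regular system can remove eight of Condorcet voting's eleven vulnerabilities without weakening any other entry, and no more. For approval voting the corresponding number is one of nine, among anonymous, neutral, polynomial-time approval-ballot systems that equal majority rule on at most two candidates.

## 1 Introduction

Whenever people or software agents decide by voting, someone determines who runs, who votes, and whether there is a preliminary round. Bartholdi, Tovey, and Trick [BTT92] asked how hard it is for this chair to make a favored candidate win. Hemaspaandra, Hemaspaandra, and Rothe [HHR07] introduced the destructive goal of stopping a candidate, as well as the two now standard ways of handling first-round ties. For each type of control, they classified plurality, Condorcet, and approval voting as immune, resistant, or vulnerable. Their three scorecards are incomparable.

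Is that an accident of the three systems chosen? Later work searched for better ones. Copeland voting resists every standard constructive type [FHHR09]. Fallback voting [EFRS15] and normalized range voting [Men13] resist 20 of the 22 standard types. An artificial hybrid, which inspects candidates' names, resists all of them [HHR09]. So resistances do not conflict with one another.

Immunity is the stronger protection, since it holds on every input and against a chair of unlimited power. It can be had trivially by never electing anyone, and [HHR09] gives this as a reason to concentrate on resistance. Implications among immunities appear in [HHR07, Section 4.1.1]. A more recent line of work determines when two control problems are equal as sets, often from axioms [HHM20, CCH+22, CCF+26]. To our knowledge, the best combinations of immunity and resistance available to systems that meet basic fairness conditions have not been determined.

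In this paper we determine them for regular ranked systems, a class that includes plurality and Condorcet voting. A designer faces exactly two independent choices.

- Immunity to destructive control by deleting candidates brings five equivalent immunities, and it costs three vulnerabilities.
- When ties eliminate, immunity to *destructive* partition of voters costs vulnerability to *constructive* partition of voters.

Two further immunities are free, and every remaining entry can be made resistant but never immune. So the all-resistant scorecard is not optimal, even for neutral systems. Table 1 summarizes the results.

| Control by | Plurality | Condorcet | $F_{00}$ | $F_{01}$ | $F_{10}$ | $F_{11}$ | Approval | Approval* |
|---|---|---|---|---|---|---|---|---|
| AC | R/R | I/V | **I/R** | **I/R** | **R/R** | **R/R** | I/V | **I/V** |
| AUC | R/R | I/V | **I/V** | **I/V** | **R/R** | **R/R** | I/V | **I/V** |
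| DC | R/R | V/I | **R/I** | **R/I** | **R/R** | **R/R** | V/I | **V/I** |
| PC-TE | R/R | V/I | **V/I** | **V/I** | **R/R** | **R/R** | V/I | **V/I** |
| PC-TP | R/R | V/I | **R/I** | **R/I** | **R/R** | **R/R** | I/I | **I/I** |
| RPC-TE | R/R | V/I | **V/I** | **V/I** | **R/R** | **R/R** | V/I | **V/I** |
| RPC-TP | R/R | V/I | **R/I** | **R/I** | **R/I** | **R/I** | I/I | **I/I** |
| AV | V/V | R/V | **R/R** | **R/R** | **R/R** | **R/R** | R/V | **R/V** |
| DV | V/V | R/V | **R/R** | **R/R** | **R/R** | **R/R** | R/V | **R/V** |
| PV-TE | V/V | R/V | **V/I** | **R/R** | **V/I** | **R/R** | R/V | **R/V** |
| PV-TP | R/R | R/V | **R/I** | **R/I** | **R/I** | **R/I** | R/V | **R/R** |

Table 1: Each cell reads constructive/destructive, with I = immune, R = resistant, and V = vulnerable. Boldface entries are proved here. The others come from [BTT92, HHR07]; for row AC see also [FHHR09]. The rows are defined in Section 2.

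The same approach explains approval voting's column. Two of its immunities by themselves put eight of its nine vulnerable control problems in P. The ninth, treated in Theorem 4.21 of [HHR07] and its corrigendum, becomes NP-complete after a small change in how ties are reported.

## 2 Preliminaries

An election $(C,V)$ has a finite candidate set $C$ and a list $V$ of ballots. Ballots are either all strict rankings or all approval sets. They are restricted to whichever candidates take part. A voting system maps each election to a set of *cowinners*. We say that $c$ *wins* only when $c$ is the sole cowinner, and that $c$ *beats* $d$ in $V$ when $c$ wins $(\{c,d\},V)$.

**Definition 2.1.** A system is *admissible* if it is polynomial-time computable, anonymous (the order of the ballots is irrelevant), neutral (it commutes with renaming candidates), and voiced (a lone candidate wins). It is *majoritarian* if $c$ beats $d$ exactly when more voters prefer $c$ to $d$ than $d$ to $c$.

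A ranked system is *unanimous* if a candidate ranked first throughout a nonempty $V$ wins. It is *monotone* if a candidate who wins still wins after being moved up in a ballot. A ranked system is *regular* if it is admissible, majoritarian, unanimous, and monotone.

By neutrality, nobody wins an election with no voters and at least two candidates.

In constructive control (prefix CC) the chair wants a given candidate to win. In destructive control (prefix DC) the chair wants that candidate not to win. There are eleven actions.

- **AC, AUC:** add spoiler candidates from a given pool, with (AC) or without (AUC) a given bound on their number. The version in [HHR07] is AUC.
- **DC:** delete at most a given number of candidates other than the distinguished one.
- **AV, DV:** add from a given pool, or delete, at most a given number of voters.
- **PC:** split $C$ into $C_1,C_2$. The survivors of $(C_1,V)$ meet all of $C_2$ in a final round.
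- **RPC:** split $C$ into $C_1,C_2$. The survivors of $(C_1,V)$ and $(C_2,V)$ meet in a final round.
- **PV:** split $V$ into $V_1,V_2$. The survivors of $(C,V_1)$ and $(C,V_2)$ meet in a final round.

Parts may be empty, and final rounds use all of $V$. Each partition action has two versions. Under TE (ties eliminate) only a candidate who wins survives. Under TP (ties promote) all cowinners survive.

**Definition 2.2.** A system is *immune* to a control type if that type never achieves the chair's goal unless the goal already holds. Otherwise it is *susceptible*. A susceptible system is *vulnerable* if deciding whether the chair can succeed is in P, and *resistant* if this is NP-complete. The *scorecard* of a system lists its status for all 22 types.

When comparing scorecards we assume P ≠ NP and use the order V < R < I entrywise. A susceptible case that is neither vulnerable nor resistant is placed between V and R. A system *dominates* another if its scorecard is at least as high in every entry.

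Following [HHR07], a system satisfies *Unique-WARP* if whoever wins $(C,V)$ wins $(C',V)$ for every $C'\subseteq C$ containing him or her.

## 3 Results

### Vulnerabilities Forced by Immunity

Our first theorem gives control algorithms that need no knowledge of how the voting system works internally.

**Theorem 3.1.** *Let $\mathcal E$ be an admissible system.*

1. *If $\mathcal E$ is immune to DC-DC, then it is vulnerable to DC-AUC, CC-PC-TE, and CC-RPC-TE.*
2. *If $\mathcal E$ is ranked, majoritarian, unanimous, and immune to DC-PV-TE, then it is vulnerable to CC-PV-TE.*
3. *If $\mathcal E$ is immune to both DC-DC and CC-RPC-TP, then its DC-AC, CC-DC, DC-AV, DC-DV, and DC-PV-TE problems are also in P.*

### Ranked Ballots

For regular systems, the first two parts describe every conflict that arises in choosing an optimal scorecard.

**Theorem 3.2.** *There are regular systems $F_{00},F_{01},F_{10},F_{11}$ with the scorecards in Table 1. If P ≠ NP, these scorecards are pairwise incomparable and every regular system is dominated by one of the four.*

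**Corollary 3.3.** *Assume P ≠ NP.*

1. *No admissible system dominates both plurality and Condorcet voting, even on the destructive types alone.*
2. *$F_{01}$ dominates Condorcet voting, and it dominates every regular system that does so. It removes eight of Condorcet voting's eleven vulnerabilities.*
3. *$F_{11}$ dominates plurality voting and has no vulnerability.*

### Approval Ballots

Let Approval* agree with approval voting when a single candidate has the most approvals. Otherwise let it declare all candidates cowinners.

**Theorem 3.4.** *Approval\* has the scorecard in Table 1. If P ≠ NP, it dominates every admissible, majoritarian approval-ballot system that is immune to DC-DC and CC-RPC-TP. In particular, among admissible, majoritarian approval-ballot systems, DC-PV-TP is the only entry of approval voting that can be raised without lowering another.*

## 4 Proofs

We treat immunity and susceptibility first, then vulnerability, and then resistance. Section 4.4 assembles the main theorems.

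### 4.1 Proving Immunity and Susceptibility

#### 4.1.1 Links Between Immunity Cases

Unique-WARP implies immunity to CC-AC, CC-AUC, DC-DC, and all four destructive partitions of candidates [HHR07, Theorems 4.5 and 4.6]. For regular systems, six of these seven implications can be reversed.

**Lemma 4.1.** *A system that is immune to any one of CC-AC, CC-AUC, DC-DC, DC-PC-TE, and DC-RPC-TE satisfies Unique-WARP. So does a regular system that is immune to DC-PC-TP.*

**Proof.** Suppose $c\in C'\subset C$ wins $(C,V)$ but not $(C',V)$. Then adding $C-C'$, deleting $C-C'$, and taking $C_1=C'$ witness the first five susceptibilities.

Now let a regular system be immune to DC-PC-TP. Let $c$ win $(C,V)$, and let $x\ne c$. The choices $C_1=\{c,x\}$ and $C_1=C-\{x\}$ show the following.

(i) $x$ does not beat $c$, and if $c$ beats $x$ then $c$ wins $(C-\{x\},V)$.

(ii) If $c$ wins $(C-\{x\},V)$, then $c$ beats $x$.

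We claim that a candidate who wins beats every rival. Take a counterexample $c$, $(C,V)$ with as few candidates as possible. If $c$ beat some $x$, then (i) would give a smaller counterexample. So $c$ ties every rival.

Since $V$ is nonempty, some ballot has a candidate $x$ directly above $c$. Swap these two to get $V'$. By monotonicity $c$ wins $(C,V')$, and $c$ beats $x$ in $V'$. By (i), $c$ wins $(C-\{x\},V')$, which is the same election as $(C-\{x\},V)$. By (ii), $c$ beats $x$ in $V$, a contradiction.

The claim and repeated use of (i) give Unique-WARP. ∎

The next lemma resembles Sen's derivation of pairwise choice from contraction and expansion conditions [Sen71].

**Lemma 4.2.** *In a voiced system immune to DC-DC and CC-RPC-TP, a candidate wins if and only if he or she beats every rival.*

**Proof.** The forward direction follows from Unique-WARP. For the converse, use induction on $|C|$, the cases $|C|\le2$ being trivial. Let $c$ beat every rival, and use a run-off partition with $C_1=\{c,x\}$. The final round contains $c$ but not $x$, so $c$ wins it by induction. By immunity to CC-RPC-TP, $c$ wins $(C,V)$. ∎

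**Lemma 4.3.** *Let a ranked, admissible, majoritarian, unanimous system be immune to DC-PV-TE, and let $c$ win $(C,V)$ with $|C|\ge2$. Then $c$ wins some part of every partition of $V$, and more than half of $V$ ranks $c$ first.*

**Proof.** For two parts, the first assertion holds because $c$ must reach the final round. By induction it holds for any number of parts.

Suppose at most half of $V$ ranks $c$ first. Pair each such voter with a different voter who does not, and leave the other voters as singletons. By unanimity $c$ wins no singleton, so $c$ wins some pair $\{u,v\}$. Splitting this pair sends its two top candidates to a final round, where they tie. This contradicts immunity in the election $(C,\{u,v\})$. ∎

#### 4.1.2 Immunity Results

Our four systems are quota rules. The quota is chosen so that a candidate who meets it exactly will exceed it in one part of every proper split of the voters. When few voters dissent, the same happens on deleting any rival. We may therefore decide exact cases by combinatorial tests without losing immunity. Selecting among several behaviors by a residue class is an idea from [HHR09], where the residues are those of candidates' names.

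**Construction 4.4.** Fix $\alpha,\beta\in\{0,1\}$. With at most two candidates, $F_{\alpha\beta}$ is majority rule, and tied candidates are both cowinners. With no voters, everyone is a cowinner.

Now let $m=|C|\ge3$ and $n=|V|\ge1$. For a candidate $c$, let $s$ be the number of voters who rank $c$ first, and put
$$\delta=n-s,\qquad t=\max\bigl(m,\lceil\sqrt\delta\,\rceil\bigr),\qquad \sigma=s-t\delta+1 .$$

Restrict the ballots to $c$'s rivals, $C-\{c\}$.

- The rivals are *tiled* if there are at least three of them and the distinct sets that occur as the last three candidates of a restricted ballot partition $C-\{c\}$.
- The rivals are *level* if there are at least $t/2$ of them and all pairwise majority margins among them have the same absolute value.

Candidate $c$ *passes the test* under the following condition.

| $t \bmod 4$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| The rivals are | level | tiled | not level | not tiled |

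Candidate $c$ is *blocked* if $\beta=1$, $m\equiv3\pmod 4$, the rivals are tiled, and $s\le(m+1)\delta-2$. A *majority ballot* is a ranking cast by more than $n/2$ voters.

Candidate $c$ wins if $c$ is not blocked and one of these clauses holds:

(a) $\sigma\ge1$.

(b) $\sigma=0$, $\delta\le(m-1)^2$, and $c$ passes the test.

(c) $\alpha=1$, $\sigma=0$, $\delta=t^2$, there is a majority ballot, and either $m\le4$ or $c$ passes the test.

If nobody wins in this way, then all candidates are cowinners, with one exception. If $\alpha=1$, $n$ is odd, $n\ge m^3$, and there is a majority ballot, then the cowinners are that ballot's top two candidates.

Each clause implies $s\ge3\delta-1$, and hence $s>\delta$. So at most one candidate qualifies, and the system is well defined.

**Lemma 4.5.** *Each $F_{\alpha\beta}$ has the following properties.*

1. *With at least two candidates, whoever wins has a majority of the first places. Whoever has a majority of the first places is a cowinner.*
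2. *If $c$ wins $(C,V)$ and $c\in C'\subseteq C$, then $c$ wins $(C',V)$, except possibly when $c$ wins $(C,V)$ by clause (c) and $|C'|\ge5$.*
3. *The system is regular.*

**Proof.** Part 1 follows from $s>\delta$ and from the fact that a majority ballot must begin with any candidate who has a majority of the first places.

For part 2, the case $|C'|\le2$ follows from part 1. Let $3\le m'=|C'|<m$, and use primes for the quantities in $(C',V)$. We have $s'\ge s$, $\delta'\le\delta$, and $t'\le t$, so $\sigma'\ge\sigma$. Also
$$s'\ge s\ge m\delta-1\ge(m'+1)\delta'-1,$$
so $c$ is not blocked. This settles clause (a). Under (b) we have $\delta\ge1$, $t=m$, and $t'\le m-1$, so $\sigma'\ge\delta\ge1$. Under (c), either $\sigma'\ge1$ or $(s',\delta',t')=(s,\delta,t)$. In the latter case there is still a majority ballot, so (c) applies when $m'\le4$.

For part 3, only monotonicity is not immediate. Moving a winning candidate $c$ up leaves the restricted ballots unchanged. If $c$ gains no first place, then $s,\delta,t$ are unchanged. Any majority ballot survives, since it already begins with $c$. If $c$ gains a first place, then $\sigma$ becomes positive. In that case $s$ rises and $\delta$ falls, so $c$ remains unblocked. ∎

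**Theorem 4.6.** *Each $F_{\alpha\beta}$ is immune to DC-RPC-TP and DC-PV-TP. If $\alpha=0$, it satisfies Unique-WARP. If $\beta=0$, it is immune to DC-PV-TE.*

**Proof.** The claim about $\alpha=0$ is Lemma 4.5(2). Now let $c$ win $(C,V)$ with $m\ge2$.

Under RPC-TP or PV-TP, $c$ has a majority of the first places in some first-round election, and so reaches the final round. By Lemma 4.5(2) we are done unless $c$ wins $(C,V)$ by clause (c). In that case it suffices to show that the final round has at most four candidates or is all of $C$.

For PV-TP this holds because each part promotes at most two candidates or everyone. For RPC-TP, note that $n=t^3+t^2-1$ is odd and at least $m^3$, and that there is a majority ballot on every subset of $C$. So each part promotes at most two candidates.

Finally, let $\beta=0$ and consider PV-TE. It suffices that $c$ wins one part, since the final round has at most two candidates. This is clear if $m=2$ or a part is empty. Otherwise, suppose $c$ wins neither part. Then in part $i$ we have $s_i\le t_i\delta_i-1\le t\delta_i-1$. Adding gives $s\le t\delta-2$, contrary to $\sigma\ge0$. ∎

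**Lemma 4.7.** *Approval\* has the same status as approval voting for every type other than CC-PV-TP and DC-PV-TP.*

**Proof.** The same candidates win under the two systems. This settles all types not involving TP. It also gives Unique-WARP, and thus immunity to DC-PC-TP and DC-RPC-TP.

Suppose $c$ does not win $(C,V)$, so some rival $d$ has at least as many approvals. Under a TP partition of candidates, either $d$ reaches the final round or a candidate with more approvals than $d$ does. In both cases $c$ does not win the final round. ∎

#### 4.1.3 Susceptibility Results

**Lemma 4.8.**

1. *Every admissible system is susceptible to DC-AC, DC-AUC, CC-DC, CC-PC-TE, and CC-RPC-TE.*
2. *If it is also ranked, majoritarian, and unanimous, then it is susceptible to all four AV and DV types, and to CC-PC-TP, CC-RPC-TP, CC-PV-TE, and CC-PV-TP.*

**Proof.** For part 1, let every possible ballot over $\{a,b,c\}$ be cast once. By symmetry, nobody wins any set of two or more candidates, whereas $c$ wins $\{c\}$. Now add $\{a,b\}$, delete $\{a,b\}$, or take $C_1=\{a,b\}$.

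For part 2, two-candidate elections handle AV and DV. In the election with ballots $a>b>c$, $b>c>a$, and $c>a>b$, nobody wins, by symmetry. Taking $C_1=\{a,b\}$ makes $c$ win under either kind of candidate partition.

Finally, suppose the system is immune to CC-PV-TE or to CC-PV-TP. Let $U_a$ be two ballots $a>b>c$, let $U_b$ be three ballots $b>c>a$, and let $U_c$ be four ballots $c>a>b$.

By unanimity and immunity, the partition $(U_a,U_b)$ shows that $b$ wins with voters $U_a\cup U_b$. The partition $(U_a\cup U_b,U_c)$ then shows that $b$ wins with all nine voters, since $b$ beats $c$ by 5 to 4. In the same way $c$ wins with voters $U_b\cup U_c$. Since $c$ beats $a$ by 7 to 2, $c$ also wins with all nine voters. This is a contradiction. ∎

### 4.2 Proving Vulnerability

**Proof of Theorem 3.1.** Lemma 4.8 supplies susceptibility for parts 1 and 2. Let $c$ be the distinguished candidate. Instances involving only one candidate are trivial.

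*Part 1.* By Lemma 4.1, Unique-WARP holds. So for DC-AUC it suffices to try adding all the spoilers.

For CC-PC-TE and CC-RPC-TE we try only $(C-\{c\},\{c\})$, a partition used for approval voting in [HHR07, Theorem 4.26]. If it fails, then some $d$ wins $(C-\{c\},V)$ and $c$ does not beat $d$. By Unique-WARP, $d$ wins every round that contains $d$ but not $c$, while $c$ wins no round that contains both. In a successful TE partition, $c$ wins every round that $c$ enters, and so never meets $d$. But then both reach the final round, a contradiction.

*Part 2.* We try the partitions $(\{v\},V-\{v\})$ for all $v\in V$. To see that this suffices, let $(V_1,V_2)$ be successful, with $c$ winning $V_1$. By Lemma 4.3, a majority of $V_1$ ranks $c$ first. Let $v$ be one of these voters, so $c$ wins $\{v\}$.

If no rival wins $V-\{v\}$, then $c$ is alone in the final round. Suppose a rival $d$ wins it. By Lemma 4.3, $d$ wins $V_1-\{v\}$ or $V_2$. The former is impossible by the same lemma, as $c$ has at least half of the first places in $V_1-\{v\}$. So $d$ wins $V_2$. The two partitions thus have the same final round, which $c$ wins.

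*Part 3.* By Lemma 4.2, $c$ wins exactly when $c$ beats every rival. So DC-AC never needs more than one spoiler. For CC-DC, it is necessary and sufficient to delete the rivals whom $c$ does not beat.

Ballots restricted to a pair $\{c,d\}$ come in at most four kinds. By anonymity, only the number of each kind matters. For DC-AV and DC-DV, we try each $d$ and each permitted number of voters of each kind.

For DC-PV-TE, if $c$ does not win $(C,V)$, then $(V,\emptyset)$ succeeds. Otherwise $c$ wins any final round that $c$ reaches. So the chair needs rivals $a$ and $b$, possibly equal, such that $c$ does not beat $a$ in $V_1$ and does not beat $b$ in $V_2$. Ballots restricted to $\{a,b,c\}$ come in at most eight kinds. We try all $a,b$ and all numbers of voters of each kind to put in $V_1$. ∎

### 4.3 Proving Resistance

All control problems for admissible systems are in NP. We reduce from Exact Cover by Three-Sets (X3C) and Independent Set, which are NP-complete [GJ79]. We mention susceptibility only where Lemma 4.8 does not provide it.

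#### 4.3.1 The Four Ranked Systems, Voter Control

An X3C instance has a set $X$ of $3k$ elements and a family $\mathcal S$ of $k+r$ distinct triples. It asks whether $k$ of the triples cover $X$. Instances with $r\le1$ are easy, so let $r\ge2$.

Adding three new elements, together with the triple they form, raises $k$ by one and preserves $r$ and the answer. So we may assume that $r\le k$, that some triple $S_0$ is disjoint from all others, and that $m=3k+4$ has any residue modulo 4 we choose.

Let $Z$ be a set of three new candidates, and let $C=X\cup Z\cup\{c\}$, so $|C|=m$. Fix $z\in Z$ and $w\in X$. For $S\in\mathcal S$, let $\pi_S$ be a ranking of $X\cup Z$ that begins with $z$ and ends with the members of $S$. Let $\pi_Z$ begin with $w$ and end with the members of $Z$. Write $\pi^+$ for $\pi$ with $c$ placed first, and $\pi^-$ for $\pi$ with $c$ placed last.

We use two facts about any election made of these ballots.

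- If $c$'s rivals are tiled, then an exact cover exists.
- If the rankings used are precisely $\pi_Z$ and the $\pi_S$ of an exact cover, then $c$'s rivals are tiled.

**Claim 4.9.** *Each $F_{\alpha\beta}$ is resistant to CC-AV, CC-DV, DC-AV, and DC-DV.*

**Proof.** The distinguished candidate is $c$. In the table, "all" means one ballot for each $S\in\mathcal S$.

| Type | $m\bmod4$ | Initial voters | Pool | Bound |
|---|---|---|---|---|
| CC-AV | 1 | one $\pi_Z^-$; $m-1-k$ copies of $\pi_Z^+$ | all $\pi_S^+$ | $k$ |
| CC-DV | 1 | $mk-1$ copies of $\pi_Z^+$; all $\pi_S^-$ | none | $r$ |
| DC-AV | 3 | $mk-1$ copies of $\pi_Z^+$ | all $\pi_S^-$ | $k$ |
| DC-DV | 3 | one $\pi_Z^-$; $m-1-k$ copies of $\pi_Z^+$; all $\pi_S^+$ | none | $r$ |

For $c$ we always have $\delta\le k+r<m$, so $t=m$. In the constructive rows every permitted action leaves $\sigma\le0$, so $c$ wins only if the rivals are tiled. In the destructive rows every permitted action leaves $\sigma\ge0$, so $c$ fails to win only if the rivals are tiled. Thus success implies an exact cover.

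Given an exact cover, the chair arranges that the $\pi_S$-ballots present are just those of the cover. Then $\sigma=0$ and the rivals are tiled. So $c$ wins by clause (b) in the constructive rows, and does not win in the destructive rows. ∎

**Claim 4.10.** *Each $F_{\alpha\beta}$ is resistant to CC-PV-TP.*

**Proof.** Let $m\equiv1\pmod4$, and let $w$ be distinguished. The voters are:

- $mk-1$ copies of $\pi_Z^+$, which rank $c$ first;
- $m(k+r)$ copies of $\pi_Z^-$, which rank $w$ first;
- all $\pi_S^-$ and $k$ more copies of $\pi_{S_0}^-$, making $2k+r$ ballots that rank $z$ first.

Here $n\le3km+3k<m^2$. So in every part, each candidate has $t=m$, and a part that nobody wins promotes everyone. Nobody is blocked.

Given an exact cover, let $V_2$ consist of the $c$-first ballots and one $\pi_S^-$ for each $S$ in the cover. Then $c$ wins $V_2$ by clause (b). In the rest, $V_1$, candidate $w$ has $\delta=k+r$ and $\sigma=1$, and so wins. In the final round $w$ beats $c$.

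Conversely, take a successful partition. No candidate has more than $m(k+r)$ first places, so whoever wins a part, or all of $V$, has $\delta\le k+r$ there. In particular $w$ does not win $(C,V)$. Hence both parts are won, and $w$ wins one of them, say $V_1$.

So $V_1$ has at most $k+r$ ballots that do not rank $w$ first. It follows that $V_2$ has at least $mk-1-(k+r)>k+r$ ballots ranking $c$ first, and so only $c$ can win $V_2$. It also follows that
$$|V_2|\ge(mk-1)+(2k+r)-(k+r)=mk-1+k.$$
Thus in $V_2$ candidate $c$ has $\delta\ge k$ and $\sigma\le0$. So $c$ passes the test there, and an exact cover exists. ∎

**Claim 4.11.** *Each $F_{\alpha1}$ is resistant to CC-PV-TE and DC-PV-TE.*

**Proof.** Let $m\equiv3\pmod4$. Take $m^3$ copies of $\pi_Z^+$, all $\pi_S^-$, and $m^2-k-r$ more copies of $\pi_{S_0}^-$. Then $c$ has $\delta=m^2$ and $s=m\delta$. In every part, $c$ has $t=m$.

Suppose there is no exact cover, so $c$ is never blocked. In each partition, some nonempty part has $s_i\ge m\delta_i$. Candidate $c$ wins that part by clause (a), and then wins the final round by majority.

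Suppose there is an exact cover; it necessarily includes $S_0$. Let $V_1$ consist of the $r$ ballots $\pi_S^-$ with $S$ outside the cover. Then $z$ wins $V_1$. In $V_2$, the rivals of $c$ are tiled, and
$$s=m^3\le(m+1)(m^2-r)-2$$
because $r\le m-2$. So $c$ is blocked. As $c$ has a majority of the first places, nobody wins $V_2$. Hence $z$ wins overall.

Distinguishing $z$ gives the constructive reduction, and distinguishing $c$ gives the destructive one. Moreover, $c$ wins $(C,V)$, since $k+r$ distinct triples cannot partition $X$. So any yes-instance witnesses susceptibility to DC-PV-TE. ∎

#### 4.3.2 The Four Ranked Systems, Candidate Control

An Independent Set instance has a graph with a set $B$ of $k+r$ vertices and with $e$ edges. A *solution* is an independent set of at least $k$ vertices.

Two padding steps preserve the answer. We may add an isolated vertex and raise $k$ by one. We may also add an isolated edge and raise $k$ by one, which raises $r$ and $e$ by one as well. So we assume that the graph has an isolated edge $\{p,p'\}$ and four isolated vertices, that
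$$k\ge\max(5,r+2)\quad\text{and}\quad 2e\le k+1,$$
and that $k$ has any residue modulo 4 we choose.

Fix a ranking $\lambda$ of $B$ that begins with $p$. We encode the edges by McGarvey's method [McG53]. For each edge $\{x,y\}$ with $x$ before $y$ in $\lambda$, take the two *edge rankings*
$$x>y>\rho\qquad\text{and}\qquad\rho^{\rm rev}>x>y,$$
where $\rho$ ranks the other vertices. Together they add 2 to the margin of $x$ over $y$ and affect no other margin.

Supplement the $2e$ edge rankings either by copies of $\lambda$, or by equally many copies of $\lambda$ and $\lambda^{\rm rev}$. The absolute margins then take one value on edges and a different value on nonedges. Since $\binom k2>e$, no $k$ vertices form a clique. So a set of at least $k$ vertices has all its absolute margins equal exactly when it is a solution.

**Claim 4.12.** *Each $F_{\alpha\beta}$ is resistant to CC-DC and DC-AC.*

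**Proof.** Let $n=k+1$ be even. Take the edge rankings, and fill up to $n$ ballots with equally many copies of $\lambda$ and $\lambda^{\rm rev}$. Put the distinguished candidate $c$ last in one ballot and first in the others.

Consider $B'\cup\{c\}$, where $B'\subseteq B$. If $|B'|\le1$, then $c$ wins. Otherwise $c$ has $\delta=1$, $t=m$, and $\sigma=k-|B'|$. Blocking would require $m\ge k+1$ with $m$ odd. So $c$ wins if $|B'|<k$ and does not win if $|B'|>k$. If $|B'|=k$, then $c$ wins exactly when $c$ passes the test.

For CC-DC, take $k+1\equiv0\pmod4$, start with $B\cup\{c\}$, and allow $r$ deletions. For DC-AC, take $k+1\equiv2\pmod4$, start with $\{c\}$, and allow $k$ additions from $B$. In both cases the chair succeeds exactly by reaching a $B'$ that is a solution of size $k$. ∎

**Claim 4.13.** *Each $F_{\alpha\beta}$ is resistant to CC-PC-TP and CC-RPC-TP.*

**Proof.** Let $\ell=r+2$ for PC, and $\ell=r+1$ for RPC. Add isolated edges until $\ell$ is even and $4\ell+4\ge\max(2e,k+1)$. Then add isolated vertices until $k+1=4\ell+4$.

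Take the election of Claim 4.12. Insert a new distinguished candidate $w$, last in four ballots and first in the other $4\ell$. There are now $k+r+2$ candidates. Since $n$ is even, a round that nobody wins promotes everyone.

In a set of $m\ge3$ candidates containing $w$, we have $\sigma=4(\ell-m)+1$ for $w$. Blocking would require $m\ge\ell$ with $m$ odd. So $w$ wins a set containing $w$ exactly when its size is at most $\ell$. By Lemma 4.5(1), nobody else wins such a set.

In a set of at least $k+1$ candidates, each vertex has $\delta\ge n/2-1\ge2$, because margins between vertices are at most 2. Hence it has $\sigma<0$. Together with the proof of Claim 4.12, this gives:

(∗) A set of at least $k+1$ candidates is won by someone if and only if it equals $J\cup\{c\}$ for a solution $J$ of size $k$.

Under PC, the final round has at most $\ell=r+2$ candidates only if $|C_1|\ge k+1$ and someone wins $C_1$. Under RPC, the part containing $w$ must have at most $\ell=r+1$ candidates, since otherwise all of them advance. The other part then has at least $k+1$ candidates, and someone must win it. In both cases, success yields a solution by (∗).

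Conversely, given a solution $J$ of size $k$, take $C_1=J\cup\{c\}$. Under PC the final round has $\ell$ candidates, including $w$. Under RPC it is $\{c,w\}$. So $w$ wins. ∎

**Claim 4.14.** *Each $F_{1\beta}$ is resistant to CC-AC, CC-AUC, DC-AUC, DC-DC, DC-PC-TP, and all four TE types of candidate partition.*

**Proof.** Let $q=2k$. Take $q^3-1$ ballots $c>\lambda$. Take $q^2$ more ballots that rank $c$ last, using the $2e$ edge rankings once each and $\lambda$ for the rest.

Consider $B'\cup\{c\}$, where $B'\subseteq B$ and $|B'|\ge2$. Here $m\le k+r+1\le q-1$. So $c$ has $\delta=q^2$, $t=q$, and $\sigma=0$. There is a majority ballot, and $c$ is not blocked, since $(m+1)\delta-2<q^3-1$. The rivals are level exactly when $B'$ is a solution. By clause (c), and by majority rule for smaller sets, we get the following for every $B'\subseteq B$.

- If $k$ is even, $c$ wins $B'\cup\{c\}$ exactly when $|B'|\le3$ or $B'$ is a solution.
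- If $k$ is odd, $c$ wins $B'\cup\{c\}$ exactly when $B'$ is not a solution.

Nobody else wins a set containing $c$. Also, $p$ wins every subset of $B$ containing $p$. Indeed, there $p$ has $\delta\le2e\le q$, $t\le q$, and $s\ge q^3$, so $p$ is unblocked and has $\sigma\ge1$.

For CC-AC and CC-AUC, let $k$ be even. Start with $c$ and four isolated vertices, and allow all other vertices to be added. Initially $c$ does not win. The chair can make $c$ win exactly when a solution exists, since isolated vertices can be added to any solution.

For the other types, let $k$ be odd. Distinguish $c$ in the destructive types and $p$ in the two constructive ones. For DC-AUC, start with $\{c\}$ and the pool $B$. Otherwise start with $B\cup\{c\}$, using the bound $r$ for DC-DC. Initially $c$ wins, as neither $\emptyset$ nor $B$ is a solution.

If there is no solution, then $c$ wins every round that $c$ enters, and the chair fails. If there is one, we can choose a solution $J$ with $p'\in J$ and $p\notin J$. The chair then acts as follows.

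- For DC-AUC, add $J$. For DC-DC, delete $B-J$.
- For the four TE partition types, take $C_1=J\cup\{c\}$. Nobody survives $C_1$, and $p$ wins overall.
- For DC-PC-TP, take $C_1=(B-J)\cup\{p'\}$, which $p$ wins. In the final round the rivals of $c$ form the solution $(J-\{p'\})\cup\{p\}$, so $c$ does not win.

In every case the chair's goal fails initially, so yes-instances also witness susceptibility. ∎

#### 4.3.3 Approval*, Partition of Voters

The next reduction adapts that of [HHR07, Theorem 4.45]. We add an overall winner, and we duplicate the candidates who should never win a part.

**Claim 4.15.** *Approval\* is resistant to CC-PV-TP and DC-PV-TP.*

**Proof.** Take an X3C instance with $2\le r\le k$. Put $N=k+r$, and let $\ell_x$ be the number of triples containing $x$. The candidates are $a$, $b$, $c$, and two identically approved twins for each member of $X\cup\{y\}$, where $y$ is new. The voters are:

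- for each $S\in\mathcal S$, a *set voter* who approves of $y$ and the members of $S$;
- voters $v_1,\dots,v_N$, where $v_i$ approves of $a$, of each $x\in X$ with $i\le N-\ell_x$, and of $c$ if $i<N$;
- $k+1$ voters who approve of $b$, two of whom also approve of $c$.

Then $c$ has $N+1$ approvals, $b$ has $k+1$, and everyone else has $N$. So $c$ wins $(C,V)$ and every final round that $c$ reaches.

Suppose a partition keeps $c$ out of the final round. Then each part is won by a rival of $c$. A twin cannot win, and no rival can outscore $c$ in both parts. So we may suppose that $a$ wins $V_1$ and $b$ wins $V_2$.

If no set voter in $V_2$ approved of some $x\in X$, then $x$ would have at most $a$'s score in $V_2$. It would then have at least $a$'s score in $V_1$, which is impossible. So the set voters in $V_2$ cover $X$. There are at most $k$ of them, since $b$ outscores $y$ there. They thus form an exact cover.

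Conversely, let $V_2$ consist of the set voters of an exact cover and the $k+1$ supporters of $b$. Then $b$ wins $V_2$, $a$ wins $V_1$, and $a$ beats $b$ in the final round. Distinguishing $a$ or $c$ gives the two reductions, and yes-instances witness susceptibility. ∎

### 4.4 Proving Optimality

**Proof of Theorem 3.2.** The four systems are regular by Lemma 4.5. Their I entries follow from Theorem 4.6, their V entries from Theorem 3.1, and their R entries from Claims 4.9–4.14. Changing $\alpha$ moves the entries for DC-DC and DC-AUC in opposite directions. Changing $\beta$ does the same for the two PV-TE entries. So the scorecards are incomparable.

Let $\mathcal E$ be regular. Put $\alpha=0$ exactly if $\mathcal E$ satisfies Unique-WARP, and put $\beta=0$ exactly if it is immune to DC-PV-TE.

Lemma 4.8 rules out thirteen immunities for $\mathcal E$. By Lemma 4.1, six more are possible only if $\alpha=0$. The remaining three are DC-PV-TE, DC-RPC-TP, and DC-PV-TP. So $F_{\alpha\beta}$ has every immunity that $\mathcal E$ has. By Theorem 3.1, $\mathcal E$ has every vulnerability that $F_{\alpha\beta}$ has. All other entries of $F_{\alpha\beta}$ are R, so it dominates $\mathcal E$. ∎

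**Proof of Corollary 3.3.** A system that matches Condorcet voting on DC-DC is immune to it. It is therefore vulnerable to DC-AUC, which plurality resists. This proves part 1.

A regular system that dominates Condorcet voting satisfies Unique-WARP and is not vulnerable to CC-PV-TE. By Theorem 3.1(2), the preceding proof assigns it $\alpha=0$ and $\beta=1$. The remaining assertions can be read from Table 1. ∎

**Proof of Theorem 3.4.** Lemma 4.7 and Claim 4.15 give the scorecard. Let $\mathcal E$ be a system as in the theorem. By Lemma 4.2, the same candidates win under $\mathcal E$ as under approval voting. So $\mathcal E$ agrees with Approval* on the sixteen types that do not involve TP.

Approval* is immune to the four TP types of candidate partition. Finally, the successful partition in Claim 4.15 involves no tied round, so it shows that $\mathcal E$ is susceptible to both PV-TP types. Approval* resists both. ∎

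## 5 Conclusions

Assuming P ≠ NP, the lack of a best-protected system observed in [HHR07] holds across all admissible systems. Regular systems have exactly four optimal scorecards, obtained by making one choice about candidate control and one about voter partition. Among admissible, majoritarian approval-ballot systems, approval voting is a single entry away from an optimal scorecard.

The systems $F_{\alpha\beta}$ serve to show that our limits are exact, and we do not propose them for use. They are artificial, their hardness is worst-case, and with three or more candidates they name a unique winner only under strong agreement. Some indecision is unavoidable. All four optimal scorecards include immunity to DC-RPC-TP, under which a candidate who loses a pairwise contest cannot win. Two of them also require an absolute majority of first places, by Lemma 4.3.

We leave open whether natural systems attain these four scorecards. We also leave open the full lists of optimal scorecards for approval ballots and for nonmonotone ranked systems.
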